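# Inherited Influence in Influence Maximization with Priority

Claude

*Autonomous unpublished manuscript*

## Abstract

In *influence maximization with priority* (IMP), $k$ seeds must activate at least $T$ users of a priority set $P$ in expectation. Existing guarantees give no credit to the seeds that serve this quota, even when $P$ consists of the best-connected users. We ask what the quota itself is worth. If a seed set activates each member of a set $A$ with probability at least $q$, what fraction $\rho(q)$ of the influence spread of $A$ must it inherit? For independent cascades with symmetric probabilities, the recently proved Kozma–Nitzan inequality gives $\rho(q)=q$. We treat arbitrary directed graphs. Under the linear threshold model we find the exact answer: $\rho(q)$ is the root in $(0,1]$ of $\rho e^{1-\rho}=q$. Under the independent cascade model we prove $q/7\le\rho(q)\le 1-\sqrt{1-q}$, and $\rho(q)\to1$ as $q\to1$, using a sharp integral inequality. Under general triggering models, $\rho(q)=0$ for every $q<1$, so inheritance does not follow from submodularity. As a consequence, every feasible solution of IMP carries a spread guarantee, however it was computed.

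## 1 Introduction

Influence maximization (IM) asks for $k$ seeds whose cascade reaches as many users as possible [8]. Pham et al. [10] add a priority set $P$ and a threshold $T\le k$, and require at least $T$ expected activations in $P$. Their algorithm IGS meets the threshold first and spends the remaining budget on total spread. The algorithm SAR of Wang et al. [11] selects $k$ seeds for total spread and then replaces them until the threshold is met.

Both analyses treat the quota as a pure cost. If $j$ of the final seeds were chosen for total spread, the proved ratio is $1-(1-1/k)^j-\epsilon$, and the other seeds count for nothing. However, the experiments in [11] take $P$ to be the 200 nodes of highest in-degree. A campaign that reliably reaches such users should also reach much of their audience.

This suggests a basic question: *does reaching a group of users confer a share of their joint influence?* The difficulty is that, in a graph with cycles, the same edges decide both whether these users are reached and where their cascades go next. We show that this dependence can destroy inheritance entirely, yet costs only a constant factor in the two standard models. Our contributions are as follows.

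- We define the inheritance ratio $\rho(q)$ and show that it vanishes for triggering models. (Section 2)
- We determine it exactly for the linear threshold model. (Section 3)
- We determine it within a factor of 7 for the independent cascade model on all directed graphs. (Section 4)
- We derive a guarantee for every feasible IMP solution, and one for SAR that credits the replaced seeds. (Section 5)

All proofs are in Appendix A.

## 2 Preliminaries

This section states the problem and reviews what earlier results imply about it.

### 2.1 Problem Definition

Let $G=(V,E)$ be a finite directed graph with edge probabilities $p(u,v)$.

**Diffusion models.** We use the live-edge descriptions of [8].

- In the *independent cascade* (IC) model, each edge $\langle u,v\rangle$ is live independently with probability $p(u,v)$.
- In the *linear threshold* (LT) model, each node $v$ independently picks at most one incoming neighbor. It picks $u$ with probability $p(u,v)$, and the picked edge is live.
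- In a *triggering model*, each node independently draws its set of live incoming edges from an arbitrary distribution.

Write $X\to Z$ if a live path, possibly of length zero, leads from some node of $X$ to some node of $Z$. The spread of $S$ is $\mathbb E[I(S)]=\sum_{v\in V}\Pr[S\to v]$. Restricting the sum to $P$ gives $\mathbb E[I_P(S)]$. IMP maximizes $\mathbb E[I(S)]$ subject to $|S|\le k$ and $\mathbb E[I_P(S)]\ge T$. We denote an optimum by $S^o$.

**Problem statement.** For a diffusion model and $q\in(0,1]$, the *inheritance ratio* is

$$\rho(q)=\inf\left\{\frac{\mathbb E[I(S)]}{\mathbb E[I(A)]}\ :\ \Pr[S\to a]\ge q\text{ for all }a\in A\right\}.$$

The infimum ranges over all instances and all nonempty $S,A\subseteq V$, with no bound on $|A|$. Clearly $\rho(1)=1$, and we set $\rho(0)=0$. It suffices to study one node at a time.

**Lemma 2.1.** *$\rho(q)$ is the largest constant such that, in every instance above and for every node $v$,*

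$$\Pr[S\to v]\ge\rho(q)\Pr[A\to v].\tag{1}$$

A single edge of probability $q$ now shows that $\rho(q)\le q$.

### 2.2 Existing Results Revisited

**One intermediary.** Under IC, Harris's inequality [6] gives $\Pr[S\to v]\ge q\max_{a\in A}\Pr[a\to v]$. This can be smaller than $q\Pr[A\to v]$ by a factor of order $|A|$.

**Symmetric probabilities.** For percolation on finite undirected graphs, Kozma and Nitzan [9] conjectured that

$$\Pr[o\leftrightarrow v]\ge\Pr[A\leftrightarrow v]\cdot\min_{a\in A}\Pr[o\leftrightarrow a].\tag{2}$$

This was proved in 2026; see [7] for a proof and [1, 7] for the history. Contracting $S$ to one node, as de Azevedo and Hennebelle [1] do, gives $\rho(q)=q$ for IC instances with $p(u,v)=p(v,u)$. This is the closest earlier result. It does not cover LT. Nor does it cover the setting $p(u,v)=1/\mathrm{indeg}(v)$ of [11], which is generally asymmetric even on undirected networks.

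**Limitations of submodularity.** Submodularity shows that a *fresh* cascade from the activated part of $A$ has expected size at least $q\,\mathbb E[I(A)]$. But a fresh cascade retries edges that have already failed. The spread is submodular in every triggering model [8], so the next theorem shows that submodularity alone cannot repair this argument.

**Theorem 2.2.** *For triggering models, $\rho(q)=0$ for every $q<1$.*

## 3 Inheritance under Linear Thresholds

We follow the reverse walk from $v$, which traces its reverse reachable set [4]. Section 3.1 bounds the activation probability of each node on the walk. Section 3.2 introduces a potential that limits how often this bound becomes large, and Section 3.3 states the result.

### 3.1 The Reverse Walk

Let $u(x)=\Pr[S\to x]$. We may enlarge $A$ to $\{x:u(x)\ge q\}$, which contains $S$. We may then delete all edges entering $S$, which changes neither $u$ nor $\Pr[A\to v]$.

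Start at $X_0=v$ and follow the picks. Let $X_0,\dots,X_N$ be the distinct nodes visited. Then $A\to v$ exactly when one of them lies in $A$. The walk has one of three outcomes $J$:

- $J=\mathsf{success}$ if $X_N\in S$;
- $J=\mathsf{failure}$ if $X_N\notin S$ picks nobody;
- $J=i$ if $X_N$ picks an already visited node $X_i$.

For $t\le N$, let $\mathbb E_t$ denote expectation given $X_0,\dots,X_t$. Define recursively

$$Y_t=\begin{cases}1&J=\mathsf{success},\\0&J=\mathsf{failure},\\W_i&J=i<t,\\ *&J=i\ge t,\end{cases}\qquad W_t=\mathbb E_t\big[Y_t\,;\,Y_t\ne *\big].$$

Here $*$ is a formal symbol, and outcomes with $Y_t=*$ contribute zero to $W_t$. A return to an earlier node $X_i$ is a failure for $v$, but it would not be a failure for a walk started at $X_t$. The value $W_i$ accounts for this.

**Lemma 3.1.** *$u(X_t)\le W_t$ for every $t\le N$.*

### 3.2 The Potential

Fix $q\in(0,1)$. Let $\delta\in(0,1)$ solve $\delta e^{1-\delta}=q$, and put $\eta=1-\delta$. For $\varphi\in[0,\eta]$ and $w\in[0,1]$, set

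$$\theta_\varphi(*)=\eta-\varphi,\qquad\theta_\varphi(w)=\max\Big\{0,\ \eta-\varphi+\frac{we^\varphi}{q}-1\Big\}.$$

The potential is

$$\Theta_t=\min_{\varphi\in[0,\eta]}\mathbb E_t[\theta_\varphi(Y_t)]$$

for $t\le N$, and $\Theta_t=0$ for $t>N$.

### 3.3 Theoretical Analysis

The process $W_t$ drifts upward, because returns to $X_t$ are credited once the walk has passed $X_t$. The minimization over $\varphi$ absorbs this drift.

**Lemma 3.2.** *We have $\Theta_0\le\eta\,u(v)/\delta$. For $t\le N$, if $W_t\ge q$ then $\Theta_t\ge\eta$, and if $W_t<q$ then $\mathbb E_t[\Theta_{t+1}]\le\Theta_t$.*

**Theorem 3.3.** *Under the LT model, $\rho(q)$ is the unique $\delta\in(0,1]$ with*

$$\delta e^{1-\delta}=q.$$

In particular, $\rho(q)\ge q/e$, and the constant $1/e$ is optimal as $q\to0$. As $q\to1$, the loss $1-\rho(q)$ is asymptotic to $\sqrt{2(1-q)}$.

## 4 Inheritance under Independent Cascades

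Under IC the reverse reachable set branches, so there is no single walk to follow. We instead prove an inequality that handles all activation levels at once.

### 4.1 Useful Notations

**Hazard.** For node sets $X$ and $Z$, let

$$Q(X,Z)=\Pr[X\not\to Z],\qquad H(X,Z)=-\ln Q(X,Z)\in[0,\infty].$$

We write $Z+a$ for $Z\cup\{a\}$.

**Level sets.** Fix $S$ and $Z$ with $Q(S,Z)>0$. For $a\notin Z$ and $s\in(0,1)$, let

$$r_a=\Pr[S\not\to a\mid S\not\to Z]=\frac{Q(S,Z+a)}{Q(S,Z)},\qquad A_s=\{a\notin Z:r_a<s^2\}.$$

Thus $A_s$ collects the nodes that $S$ activates with probability above $1-s^2$ even when it misses $Z$. It always contains $S$.

### 4.2 General Framework

We build the graph one edge at a time. Take an edge from $y\notin Z$ into $Z$ and raise its probability continuously from zero. The rate of change of each quantity above is determined by the instance in which $y$ joins $Z$. That instance does not need the edge, so induction applies to it.

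Moving $y$ into $Z$ changes the values $r_a$ unevenly, which obstructs an induction on a single level set. We therefore average over the levels, using weights under which the changes compensate one another.

### 4.3 Theoretical Analysis

**Theorem 4.1.** *Under the IC model, if $Q(S,Z)>0$, then for every $\beta>0$,*

$$\int_0^1H(A_s,Z)\,(1-s)^2s^{\beta-1}\,ds\le\frac{H(S,Z)}{\beta(\beta+1)}.\tag{3}$$

*For every $\beta$, the constant on the right is the best possible.*

Choosing $\beta$ to match $q$ gives the lower bound below. The upper bound comes from a critical branching process with feedback edges.

**Theorem 4.2.** *Under the IC model, for $q\in(0,1)$ and $L=\ln\frac1{1-q}$,*

$$\frac q7\le\frac L{L+7}\le\rho(q)\le1-\sqrt{1-q}.$$

Hence (2) survives on directed graphs up to a constant factor, and the best such factor lies between $1/7$ and $1/2$.

**Table 1: Inheritance ratios (rounded)**

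| $q$ | Symmetric IC (known) | LT | IC | Triggering |
|---|---|---|---|---|
| 0.1 | 0.1 | 0.038 | [0.014, 0.052] | 0 |
| 0.5 | 0.5 | 0.232 | [0.090, 0.293] | 0 |
| 0.9 | 0.9 | 0.608 | [0.247, 0.684] | 0 |

## 5 Consequences for IMP

Let $w_j$ be the least spread of a $j$-element subset of $P$. The threshold condition alone guarantees a share of it.

**Theorem 5.1.** *Let $T>0$. Every $S$ with $\mathbb E[I_P(S)]\ge T$ satisfies*

$$\mathbb E[I(S)]\ge\max_{1\le j\le\lceil T\rceil}\rho\!\left(\frac{T-j+1}{|P|-j+1}\right)w_j.$$

*In particular, $\mathbb E[I(S)]\ge c\,\frac T{|P|}\,w_{\lceil T/2\rceil}$, with $c=1/14$ under IC and $c=1/(2e)$ under LT. No constant $c>1$ is possible in either model.*

For SAR, let $S_j$ consist of the first $j$ seeds of the select stage. That stage is designed to ensure

$$\mathbb E[I(S_j)]\ge\big(1-(1-1/k)^j-\epsilon\big)\,\mathbb E[I(S^o)].\tag{4}$$

**Corollary 5.2.** *Let $S$ be the output of SAR and let $q_j=\min_{a\in S_j}\Pr[S\to a]$. For every $j$ satisfying (4),*

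$$\mathbb E[I(S)]\ge\rho(q_j)\big(1-(1-1/k)^j-\epsilon\big)\,\mathbb E[I(S^o)].$$

When $j$ is the number of unreplaced seeds, $q_j=1$ and this is the ratio in [11, Theorem 3.2]. Larger $j$ credits seeds that were replaced but are still activated. The bound can therefore be positive even when every seed has been replaced.

## 6 Related Work

**Influence maximization.** Kempe et al. [8] established submodularity and the live-edge descriptions, and Borgs et al. [4] introduced reverse sampling. IMP is due to Pham et al. [10]. Our question comes from the contrast between the analysis and the choice of priority set in Wang et al. [11]. De Azevedo and Hennebelle [1] brought inequality (2) into IM to bound the adaptivity gap on undirected graphs.

**Connection inequalities.** Kozma and Nitzan [9] proposed (2) because it implies the absence of percolation at criticality on $\mathbb Z^d$. They also discuss generalizations that fail, and we do not claim the mere failure of (2) on directed graphs as new. Jiang, Lang and Sun [7] prove (2) for the random-cluster model. Our proofs do not use (2). The probabilistic inputs to Theorem 4.1 are the correlation inequalities of van den Berg and Kahn [3], in the directed form due to van den Berg, Häggström and Kahn [2]. We also use Edmonds' greedy vector for submodular functions [5].

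## 7 Conclusion

Under both standard diffusion models, a seed set that reaches each member of a group with probability $q$ inherits an $\Omega(q)$ share of the group's influence. This fails for general triggering models. We found the exact share under LT. The exact share under IC remains open, as does the rate at which it approaches 1. We conjecture that it equals $1-\sqrt{1-q}$, since the same trees give that upper bound and the sharpness of (3).

# A Appendix

## A.1 Correlation Inequalities

**Lemma A.1** ([2], Eq. (17) and Theorem 3.2, arXiv numbering). *Under IC, let $o$ be a node and let $X,X'\subseteq V\setminus\{o\}$.*

1. *$Q(o,X)\,Q(o,X')\le Q(o,X\cup X')\,Q(o,X\cap X')$.*
2. *Conditioned on $o\not\to X$, any two increasing functions of the set of nodes reached from $o$ are nonnegatively correlated.*

The node $o$ may be replaced by a set, by adding a common source. The lemma also applies to the reversed graph.

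**Lemma A.2.** *Assume all edge probabilities are below 1. Let $S\cap Z=\emptyset$ and $y\notin S\cup Z$. For $X\subseteq V\setminus Z$ and $a\notin Z$, put*

$$d(X)=H(X,Z+y)-H(X,Z),\qquad r'_a=\frac{Q(S,Z+y+a)}{Q(S,Z+y)}.$$

1. *$H(\cdot,Z)$ is finite, nondecreasing and submodular on subsets of $V\setminus Z$.*
2. *$r_a\le r'_a\le r_a/r_y$.*
3. *$d$ takes values in $[0,\infty]$ and is nondecreasing.*

**Proof.** Submodularity is Lemma A.1(1) in the reversed graph. The bound $r_a\le r'_a$ is trivial for $a\in S+y$, and otherwise is Lemma A.1(1) for $Z+a$ and $Z+y$. The bound $r'_a\le r_a/r_y$ says that $Q(S,Z+y+a)\le Q(S,Z+a)$.

For part 3, note that $e^{-d(X)}=\Pr[X\not\to y\mid X\not\to Z]$, and let $X\subseteq X'$. Let $R$ be the set of nodes that reach $Z$. Define $f(R)$ as the probability that $X\setminus R$ does not reach $y$ in $G-R$, with $f(R)=1$ if $y\in R$. This function is increasing in $R$.

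Given $R$, edges entering $R$ from outside are blocked, and edges of $G-R$ are unconditioned. So $\Pr[X\not\to y\mid R]=f(R)$ whenever $R\cap X=\emptyset$. The event $R\cap X'=\emptyset$ is decreasing in $R$. Hence Lemma A.1(2) in the reversed graph gives

$$e^{-d(X')}\le\mathbb E[f(R)\mid R\cap X'=\emptyset]\le\mathbb E[f(R)\mid R\cap X=\emptyset]=e^{-d(X)}.\qquad\square$$

## A.2 Proofs for Results in Section 2

**Proof of Lemma 2.1.** Summing (1) over $v$ gives the bound on spreads. Conversely, attach $M$ new nodes to $v$ by outgoing edges of probability 1. If $\Pr[A\to v]>0$, the ratio of spreads tends to $\Pr[S\to v]/\Pr[A\to v]$ as $M\to\infty$. $\square$

**Proof of Theorem 2.2.** Take a complete binary tree of height $\ell$ with root $v$ and leaf set $A$. Add a node $o$ and let $S=\{o\}$. Each internal node has one live incoming edge, from a uniformly random child. Each leaf has live edges from all its proper ancestors, and from $o$ with probability $\delta>0$.

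The tree nodes that reach $v$ form a single root-to-leaf path. Hence $\Pr[A\to v]=1$ and $\Pr[S\to v]=\delta$.

Fix a leaf $a$. With probability $\delta/2$, a given ancestor of $a$ picks the child leading away from $a$, and the subsequent picks end at a leaf with a live edge from $o$. These $\ell$ events are independent, and each activates $a$. Thus $\Pr[S\to a]\ge1-(1-\delta/2)^\ell\ge q$ for large $\ell$. So $\rho(q)\le\delta$ for every $\delta>0$. $\square$

## A.3 Proofs for Results in Section 3

**Proof of Lemma 3.1.** We use induction on $t$. Fix a history $x_0,\dots,x_t$ of positive probability. It fixes only the picks of $x_0,\dots,x_{t-1}$. Therefore an unconditioned walk from $x_t$, stopped on entering $\{x_0,\dots,x_{t-1}\}$, has the same law as the continuation of our walk. It reaches $S$ first with probability $\Pr_t[J=\mathsf{success}]$, and it enters at $x_i$ with probability $\Pr_t[J=i]$.

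In the latter case, condition on the path $\pi$ that it followed before $x_i$. This path contains no seed, and a later return to $\pi$ closes a cycle. So the walk succeeds only if the picks lead from $x_i$ to $S$ while avoiding $\pi$. That event is independent of the picks on $\pi$, and its probability is at most $u(x_i)\le W_i$. Hence

$$u(x_t)\le\Pr\nolimits_t[J=\mathsf{success}]+\sum_{i<t}\Pr\nolimits_t[J=i]\,W_i=W_t.\qquad\square$$

**Proof of Lemma 3.2.** Write $g(\varphi)=\mathbb E_t[\theta_\varphi(Y_t)]$.

*Initial value.* We have $\theta_\eta(*)=\theta_\eta(0)=0$ and $\theta_\eta(1)=e^\eta/q-1=\eta/\delta$. So $\Theta_0\le g(\eta)=\eta\,u(v)/\delta$.

*The case $W_t\ge q$.* Dropping the maximum with zero gives, for every $\varphi$,

$$g(\varphi)\ge\eta-\varphi+\frac{W_te^\varphi}q-1\ge\eta+e^\varphi-1-\varphi\ge\eta.$$

*The case $W_t<q$.* Wherever it exists, the derivative of $\theta_\varphi(w)$ in $\varphi$ is at least $we^\varphi/q-1$. Indeed, it equals this quantity where $\theta_\varphi(w)>0$. Where $\theta_\varphi(w)=0$, it is zero, while $we^\varphi/q-1\le\varphi-\eta\le0$. The derivative of $\theta_\varphi(*)$ is $-1$. Thus the Lipschitz function $g$ satisfies, almost everywhere,

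$$g'(\varphi)\ge W_te^\varphi/q-1.$$

So $g$ is strictly increasing where $W_te^\varphi>q$. Since $W_t<q$, a minimizer $\varphi^\star$ satisfies $W_te^{\varphi^\star}\le q$. Consequently $\theta_{\varphi^\star}(W_t)\le\theta_{\varphi^\star}(*)$.

The variables $Y_t$ and $Y_{t+1}$ differ only when $J=t$, where $*$ is replaced by $W_t$. Since $\theta_{\varphi^\star}\ge0$,

$$\mathbb E_t[\Theta_{t+1}]\le\mathbb E_t[\theta_{\varphi^\star}(Y_{t+1})\,;\,N>t]\le\mathbb E_t[\theta_{\varphi^\star}(Y_t)]=\Theta_t.\qquad\square$$

**Proof of Theorem 3.3.** The function $\delta e^{1-\delta}$ increases from 0 to 1 on $[0,1]$. The case $q=1$ is immediate, so let $q<1$.

*Lower bound.* Let $\tau$ be the first $t\le N$ with $W_t\ge q$, or $\infty$ if there is none. By Lemma 3.1, $A\to v$ implies $\tau<\infty$. By Lemma 3.2, $\Theta_{\min(t,\tau)}$ is a nonnegative supermartingale. Evaluating it at $t=|V|$ gives

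$$\eta\Pr[A\to v]\le\eta\Pr[\tau<\infty]\le\Theta_0\le\eta\,u(v)/\delta.$$

This is (1) with constant $\delta$.

*Upper bound.* Fix $\delta'\in(\delta,1)$. Take a complete $D$-ary tree of height $\ell$ with root $v$ and leaf set $A$, and let $S=\{o\}$ for a new node $o$. Each internal node picks a uniformly random child. Each leaf picks $o$ with probability $\delta'$, and each of its $\ell$ proper ancestors with probability $b=(1-\delta')/\ell$. Then $\Pr[A\to v]=1$ and $\Pr[S\to v]=\delta'$.

Now start a walk at a leaf. Say it is in *position $i$* when it has just jumped to an unvisited ancestor of depth $i$, and all earlier nodes lie in the subtree of one child of that ancestor. With probability $1-1/D$, it then picks another child and descends to a new leaf. From there it succeeds with probability $\delta'$, and moves to each position $j<i$ with probability $b$. The starting leaf behaves like a new leaf with $i=\ell$.

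At most $\ell$ positions occur. So each leaf is activated with probability at least $(1-1/D)^\ell f_\ell$, where

$$f_i=\delta'+b\sum_{0\le j<i}f_j=\delta'(1+b)^i.$$

As $D\to\infty$ and then $\ell\to\infty$, this bound tends to $\delta'e^{1-\delta'}>q$. Hence $\rho(q)\le\delta'$, and we let $\delta'\downarrow\delta$. $\square$

## A.4 Proofs for Results in Section 4

**Proof of Theorem 4.1.** Put

$$\kappa(s)=(1-s)^2s^{\beta-1},\qquad\Phi(r)=\int_{\sqrt r}^1\kappa(s)\,ds,$$

$$C=\int_0^1(1-s)s^{\beta-1}ds=\frac1{\beta(\beta+1)},\qquad B=\int_0^1\kappa(s)\,ds=\frac{2C}{\beta+2}.$$

It suffices to treat edge probabilities below 1. The general case follows by approximation and Fatou's lemma, since the strict inequalities defining $A_s$ persist under small perturbations.

*Step 1: the induction.* We induct on the number of edges, for all disjoint $S$ and $Z$ simultaneously. If no edge enters $Z$ from outside, both sides of (3) vanish. Otherwise choose such an edge, with tail $y$, and give it probability $1-e^{-t}$ for $t\ge0$. Let $F(t)$ be the left side of (3) minus the right side. By induction, $F(0)\le0$. For every $X$ and every $U\supseteq Z$,

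$$Q_t(X,U)=e^{-t}Q_0(X,U)+(1-e^{-t})\,Q_0(X,U+y).\tag{5}$$

If $y\in S$, the values $r_a$ do not depend on $t$, and $H_t(X,Z)=H_0(X,Z)+t$ for $S\subseteq X\subseteq V\setminus Z$. Then $F(t)=F(0)+t(B-C)\le0$.

Assume from now on that $y\notin S$. We use the notation of Lemma A.2 at time $t$, and put

$$c=\sqrt{r_y}\in(0,1],\qquad\mu=c^{\beta+2},\qquad d_s=d(A_s).$$

We show that $F'\le-\mu F$ outside finitely many points.

*Step 2: the derivative.* By (5), $Q(X,U+y)$ is constant in $t$, and $\partial_tQ(X,U)=Q(X,U+y)-Q(X,U)$. Hence

$$\partial_tH(X,Z)=1-e^{-d(X)},\qquad\partial_tH(S,Z)=1-c^2,\qquad\partial_tr_a=c^2(r'_a-r_a).$$

List $V\setminus Z$ as $a_1,a_2,\dots$ in nondecreasing order of $r_a$, and set

$$x_{a_i}=H(\{a_1,\dots,a_i\},Z)-H(\{a_1,\dots,a_{i-1}\},Z)\ge0.$$

Submodularity gives $H(X,Z)\ge\sum_{a\in X}x_a$, with equality for prefixes of the list. Each $A_s$ is a prefix, so

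$$F=\sum_ax_a\Phi(r_a)-C\,H(S,Z).\tag{6}$$

The $r_a$ share a denominator, and their numerators are affine in $e^{-t}$. The order therefore needs to change only finitely often. Moreover, $r_a\equiv0$ on $S$ and $r_a>0$ elsewhere. Thus $F$ is continuous and piecewise continuously differentiable, with

$$F'=\int_0^1(1-e^{-d_s})\kappa(s)\,ds-c^2\sum_{a\notin S}x_a|\Phi'(r_a)|(r'_a-r_a)-C(1-c^2).\tag{7}$$

*Step 3: the instance with target $Z+y$.* Its hazards and level sets do not depend on the chosen edge, so (3) holds for it by induction. Since $r'_y=1$, its level sets are $A'_s=\{a\notin Z:r'_a<s^2\}$. Lemma A.2(2) gives $A'_s\supseteq A_{cs}$. Hence, by Lemma A.2(3),

$$H(A'_s,Z+y)=H(A'_s,Z)+d(A'_s)\ge\sum_{a\in A'_s}x_a+d_{cs}.$$

Also $H(S,Z+y)=H(S,Z)-2\ln c$. Substituting into (3) and using (6),

$$\int_0^1d_{cs}\,\kappa(s)\,ds\le\sum_{a\notin S}x_a\big(\Phi(r_a)-\Phi(r'_a)\big)-F-2C\ln c.\tag{8}$$

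Now $|\Phi'(r)|=\frac12(1-\sqrt r)^2r^{\beta/2-1}$. Since $r_a\le r'_a\le r_a/c^2$, this is at most $c^{-\beta}|\Phi'(r_a)|$ throughout $[r_a,r'_a]$. Therefore

$$\mu\big(\Phi(r_a)-\Phi(r'_a)\big)\le c^2|\Phi'(r_a)|(r'_a-r_a).$$

Multiply (8) by $\mu$, change variables in its integral, and combine it with (7). This gives

$$F'+\mu F\le\int_0^1(1-e^{-d_s})\kappa(s)\,ds-\int_0^cd_s(c-s)^2s^{\beta-1}ds-C(1-c^2+2\mu\ln c).\tag{9}$$

*Step 4: a scalar inequality.* For $\alpha\ge\gamma>0$, maximizing over $d\ge0$ gives

$$\alpha(1-e^{-d})-\gamma d\le\alpha-\gamma-\gamma\ln(\alpha/\gamma).$$

Apply this with $\alpha=(1-s)^2$ and $\gamma=(c-s)^2$ for $s<c$, and use $1-e^{-d_s}\le1$ for $s\ge c$. With $\lambda=1/c\ge1$, the difference of the two integrals in (9) is at most

$$B-\mu B-2\mu\int_0^1\kappa(s)\ln\frac{\lambda-s}{1-s}\,ds.$$

So the right side of (9) is at most $-\mu\Psi(\lambda)$, where

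$$\Psi(\lambda)=C(\lambda^{\beta+2}-\lambda^\beta-2\ln\lambda)-B(\lambda^{\beta+2}-1)+2\int_0^1\kappa(s)\ln\frac{\lambda-s}{1-s}\,ds.$$

We have $\Psi(1)=0$. Using $(\beta+2)B=2C$ and the integral formula for $C$,

$$\Psi'(\lambda)=\frac{\lambda^{\beta-1}(\lambda^2-1)}{\beta+1}-\frac{2(\lambda-1)}\lambda\int_0^1\frac{1-s}{\lambda-s}\,s^\beta\,ds\ge\frac{\lambda-1}{(\beta+1)\lambda}\big(\lambda^\beta(\lambda+1)-2\big)\ge0.$$

Thus $F'\le-\mu F$. So $F$ decreases wherever it is positive, and $F(0)\le0$ forces $F(t)\le0$ for all $t$. This proves (3).

*Step 5: sharpness.* Take a complete binary tree of height $\ell$ with root $v$. Child-to-parent edges have probability $1/2$, and parent-to-child edges have probability 1. A new node $o$ has an edge of probability $\delta$ to every leaf. Let $S=\{o\}$ and $Z=\{v\}$.

Let $u_j=u_j(\delta)$ be the probability that a node of height $j$ is activated from within its own subtree. Then

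$$u_0=\delta,\qquad u_{j+1}=u_j-\frac{u_j^2}4,\qquad\frac1{u_{j+1}}=\frac1{u_j}+\frac1{4-u_j}.\tag{10}$$

In particular, $u_j(1)\sim4/j$. A simple path from a tree node to the root only moves upward. Hence $\Pr[S\to v]=u_\ell(\delta)$, and the set of all nodes of height $i$ reaches $v$ with probability $u_{\ell-i}(1)$.

A node $a$ of height $i$ is activated whenever one of its ancestors is activated from the child subtree not containing $a$. These events are independent, so

$$\Pr[S\not\to a]\le\prod_{j=i}^{\ell-1}\Big(1-\frac{u_j}2\Big)\le\prod_{j=i}^{\ell-1}\Big(1-\frac{u_j}4\Big)^2=\Big(\frac{u_\ell}{u_i}\Big)^2.\tag{11}$$

Take $\delta=1$, fix $0<s'<s<1$, and let $i=\lfloor s'\ell\rfloor$. At height $i$ we have $r_a\le(u_\ell/u_i)^2/(1-u_\ell)\to s'^2$. So for large $\ell$, the set $A_s$ contains every node of height $i$, and $H(A_s,Z)\ge u_{\ell-i}(1)$. Since $H(S,Z)\sim4/\ell$, letting $s'\uparrow s$ gives

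$$\liminf_{\ell\to\infty}\frac{H(A_s,Z)}{H(S,Z)}\ge\frac1{1-s}.$$

By Fatou's lemma, the constant in (3) must be at least $\int_0^1\frac{\kappa(s)}{1-s}\,ds=C$. $\square$

**Proof of Theorem 4.2.** *Lower bound.* Fix $v$ and put $u=\Pr[S\to v]$. If $u\ge L/(L+7)$, then (1) holds with this constant. Otherwise

$$h:=H(S,v)<\ln(1+L/7)\le L/7.$$

In particular $u<q$, so $v\notin S\cup A$.

Set $Z=\{v\}$, $\beta=7/L$ and $s_0=e^{-3/\beta}$. Every $a\in A$ satisfies

$$r_a\le\frac{1-q}{1-u}=e^{h-L}<s_0^2.$$

Thus $A_s\supseteq S\cup A$ for $s\ge s_0$, and $A_s\supseteq S$ for all $s$. With $\Lambda=H(S\cup A,v)$, Theorem 4.1 gives

$$(\Lambda-h)\int_{s_0}^1\kappa(s)\,ds\le(C-B)h=\frac{\beta B}2\,h.\tag{12}$$

Under $s=e^{-\xi}$, the probability density $\kappa/B$ becomes a density proportional to $(1-e^{-\xi})^2e^{-\beta\xi}$. Its ratio to $\xi^2e^{-\beta\xi}$ is decreasing. It therefore gives $[0,3/\beta]$ at least as much mass as the Gamma distribution with shape 3 and rate $\beta$:

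$$\frac1B\int_{s_0}^1\kappa(s)\,ds\ge1-\frac{17}2e^{-3}>\frac12.$$

By (12), $\Lambda\le(1+\beta)h$. Bernoulli's inequality now yields

$$\Pr[A\to v]\le1-e^{-\Lambda}\le1-(1-u)^{1+\beta}\le(1+\beta)u=\frac{L+7}L\,u.$$

Finally, $q=1-e^{-L}\le\frac{2L}{L+2}\le\frac{7L}{L+7}$.

*Upper bound.* Use the tree of Step 5, with $A$ its set of leaves. Choose $b>0$ with $(1+b)^{-2}=1-q$, and take $\delta=4b/\ell$ for large $\ell$. By (10), $u_\ell(\delta)/\delta\le1/(1+b)$ and $\ell u_\ell(\delta)\to4b/(1+b)$. By (11), every leaf is activated with probability at least $q$. Moreover,

$$\frac{\Pr[S\to v]}{\Pr[A\to v]}=\frac{u_\ell(\delta)}{u_\ell(1)}\longrightarrow\frac b{1+b}=1-\sqrt{1-q}.$$

Lemma 2.1 completes the proof. $\square$

## A.5 Proofs for Results in Section 5

**Proof of Theorem 5.1.** Let $A$ consist of the $j$ priority nodes most likely to be activated, and let $q$ be the least of their activation probabilities. Then

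$$T\le(j-1)+(|P|-j+1)\,q.$$

Since $\mathbb E[I(A)]\ge w_j$, the first claim follows from the definition of $\rho$. For $j=\lceil T/2\rceil$ we get $q\ge T/(2|P|)$, and Theorems 3.3 and 4.2 give the stated constants.

For the last claim, arrange $P$ in a directed path of probability-one edges. Join a single seed to its first node with probability $T/|P|$, and join its last node to $M$ new nodes with probability 1. This is a valid instance of both models, and the seed meets the threshold. As $M\to\infty$, its spread is asymptotic to $MT/|P|$, while every $w_j$ is asymptotic to $M$. $\square$

**Proof of Corollary 5.2.** Apply the definition of $\rho$ with $A=S_j$, and then use (4). $\square$
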